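\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathrm{L}^{2}}
\newcommand{\Hs}{\mathrm{H}^{1}_{0}}
\newcommand{\Hso}{\mathrm{H}^{1}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A factor-two barrier]{Continuous-time data informativity from finitely many linear measurements: \\ A factor-two barrier}
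\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wakaiki's synthesis-operator test decides whether a noisy continuous-time trajectory is informative for quadratic stabilization, but it reads the whole trajectory. This paper determines how much is lost when the state is seen only through finitely many linear functionals, such as those given by modulating functions or filters. We consider deterministic tests for systems with $n\geq2$ states and $m$ inputs on an interval of length $\tau$, where the input and a bound $\Omega$ on the norm of the state matrix are known. The loss of a test is the factor that it gives up in the admissible noise intensity, in the worst case over systems, inputs, and noise. First, we show that the loss always exceeds $2$, even if the functionals are selected adaptively. Next, for $0<\varepsilon\leq1$, we attain the loss $2+\varepsilon$ with $O(mn+\Omega\tau/\varepsilon)$ functionals constructed from the input and one linear matrix inequality. Finally, we prove that this number is optimal among nonadaptive tests, up to an absolute constant.
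\end{abstract}

\maketitle

\section{Introduction}
\subsubsection*{Motivation and literature review}
Data are informative for stabilization if one feedback gain stabilizes every system that could have produced them \cite{Waarde2020}. For noisy discrete-time data, the quadratic version of this property is characterized by a linear matrix inequality (LMI) \cite{Waarde2023}. In continuous time, a common first step is to reduce the trajectory to finitely many linear measurements. These may be samples \cite{Eising2025}, coefficients in a polynomial basis \cite{Rapisarda2024}, values of sampling functionals \cite{Ohta2024}, or sampled filter outputs \cite{Bosso2024}. The idea goes back at least to the modulating functions of Shinbrot \cite{Shinbrot1954}.

Wakaiki \cite{Wakaiki2025} avoided this reduction by working with synthesis operators, which record the action of the trajectory on all test functions at once. The result is an LMI that is necessary and sufficient for the original data to be informative. The method has since been extended to input-output data \cite{Wakaiki2026IO} and to measurement noise and performance specifications \cite{Wakaiki2026Op}. It is motivated by the observation that finitely many test functions may miss part of the information in the data \cite[Remark~2.2]{Wakaiki2025}. This raises two quantitative questions. How much must be missed, however well the test functions are chosen? And how many are needed to come close to that limit?

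\subsubsection*{Contributions and comparisons}
We answer both questions for the noise class of \cite{Wakaiki2025}. Suppose that the input, the noise intensity $c$, and a bound $\Omega$ on the norm of the state matrix are known. A deterministic test applies $N$ linear functionals to each state component, and then either certifies a stabilizing gain or rejects. It has \emph{loss} $\gamma$ if it certifies a gain whenever the full trajectory is informative at the larger intensity $\gamma c$. For $n\geq2$ states, $m$ inputs, and the horizon $\tau$, we prove the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every such test satisfies $\gamma>2+\Omega\tau/(\pi(N+1))$, even if each functional is selected in the light of the earlier measurements.
\item For $0<\varepsilon\leq1$, an explicit LMI test has loss $2+\varepsilon$ with $N=O(mn+\Omega\tau/\varepsilon)$. It measures Fourier coefficients and correlations with iterated integrals of the input. No assumption is made on the smoothness or size of the input, the initial state, the input matrix, or the smoothness of the noise.
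\item Every nonadaptive test with loss $2+\varepsilon$ needs a number of measurements of the same order. The constants in (ii) and (iii) are absolute.
\end{enumerate}
Thus the worst-case advantage of the full synthesis operators over finitely many linear measurements is exactly a factor of two in noise intensity. The lower bounds concern the worst input; a particular input may allow fewer measurements.

The closest earlier comparison of full and reduced data is due to Eising and Cort\'es \cite{Eising2025}. They use samples of the state and its derivative, and show that these cannot be related to an $\Ls$ noise bound without further assumptions. When the noise is square Lipschitz or has bounded total square variation, they obtain inclusions between sets of consistent systems, with an additive increase of the noise bound. Our Lemma~\ref{lem:inclusion} is an inclusion of the same kind. It is multiplicative, and it needs neither derivatives nor regularity of the noise. The conditions of \cite{Rapisarda2024} hold up to truncation errors, and \cite{Wakaiki2026Op} handles samples by treating a reconstruction error as measurement noise. We are not aware of an earlier lower bound for this problem that covers arbitrary linear measurements.

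In discrete time, Peregudin and Dinh \cite{Peregudin2026} compare the noise tolerance of the shortest universal experiments, whose length is of order $mn$, with that of an oracle. They design the experiment, whereas here an arbitrary experiment is given and its record is compressed.

Several of our tools are standard. Hiding a signal in the kernel of the measurements is the basic argument of information-based complexity \cite{Traub1988}, and averaging a projection over an orthonormal system comes from the theory of widths \cite{Pinkus1985}. The upper bound uses polynomial approximation of an inverse, as in Krylov subspace methods \cite{Saad2003}.

\subsubsection*{Organization}
Section~\ref{sec:prelim} recalls the framework. Section~\ref{sec:tests} defines the loss and states the main theorem. The LMI test is constructed in Section~\ref{sec:upper}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open.

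\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $e_k$ for the $k$-th unit vector, and $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, ordered by $\succeq$ and $\succ$. The superscript $+$ denotes the pseudoinverse. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\Ls[0,\tau]$, and $\|\cdot\|$ also denotes operator norms. The Sobolev space $\Hs[0,\tau]$ is normed by $\|\phi'\|$. Functionals and operators defined on scalar functions act on vector-valued functions componentwise.

\section{Preliminaries}\label{sec:prelim}
We first rewrite the noise class of \cite{Wakaiki2025} in terms of an integration operator. We then recall the matrix S-lemma.

\subsection{Synthesis operators and centered integration}
Fix $\tau>0$. Data are pairs $\D=(x,u)$ with $x\in\Hso([0,\tau];\R^n)$ and $u\in\Ls([0,\tau];\R^m)$. The synthesis operator $W\colon\Hs[0,\tau]\to\R^n$ of a signal $w\in\Ls([0,\tau];\R^n)$ is given by $W\phi=\int_0^\tau\phi(t)w(t)dt$. For $c>0$, put
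\[
\Delta_{\tau,c}\coloneqq\{w:\|W\|^2\leq c\},\qquad
\Sigma_{\D,c}\coloneqq\{(A,B):x'-Ax-Bu\in\Delta_{\tau,c}\}.
\]

\begin{definition}
The data $\D$ are \emph{$c$-informative} if there are $P\succ0$ and $K\in\R^{m\times n}$ such that $(A+BK)P+P(A+BK)^\top\prec0$ for every $(A,B)\in\Sigma_{\D,c}$.
\end{definition}

This is informativity for quadratic stabilization under the noise class $\Delta_{\tau,c}$, the property characterized in \cite[Theorem~5.3]{Wakaiki2025}.

For $f\in\Ls[0,\tau]$, let $\bar f$ be its mean value, and define
\[
f^\circ\coloneqq f-\bar f,\qquad Jf\coloneqq\Big(\int_0^{\,\cdot}f(s)ds\Big)^{\circ}.
\]
The operator $J$ is injective and takes values in $\cH\coloneqq\{f\in\Ls[0,\tau]:\bar f=0\}$. For an integer $M\geq0$, let $\cT_M$ be the span of $\cos(2\pi kt/\tau)$ and $\sin(2\pi kt/\tau)$, $1\leq k\leq M$. Let $\cH_M$ be its orthogonal complement in $\cH$. Part a) of the next lemma restates the adjoint formulae of \cite[Lemma~2.3]{Wakaiki2025}.

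\begin{lemma}\label{lem:J}
\begin{enumerate}[label=\textup{\alph*)}]
\item One has $\|W\|=\max_{|v|=1}\|v^\top Jw\|$. Consequently, with
\[
r_{A,B}\coloneqq x^\circ-AJx-BJu,
\]
the pair $(A,B)$ belongs to $\Sigma_{\D,c}$ if and only if $\|v^\top r_{A,B}\|^2\leq c|v|^2$ for all $v\in\R^n$.
\item The restriction of $J$ to $\cH$ is skew-adjoint and leaves $\cT_M$ and $\cH_M$ invariant. Moreover,
\[
\|Jg\|\leq\frac{\tau\|g\|}{2\pi(M+1)}\quad(g\in\cH_M),\qquad
\|Jg\|\geq\frac{\tau\|g\|}{2\pi M}\quad(g\in\cT_M,\ M\geq1).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
a) The map $\phi\mapsto-\phi'$ is unitary from $\Hs[0,\tau]$ onto $\cH$, and integration by parts gives $v^\top W\phi=\langle v^\top Jw,-\phi'\rangle$. The second assertion follows from $J(x')=x^\circ$.

b) The functions $e^{2\pi\mathrm{i}kt/\tau}$, $k\neq0$, form an orthogonal basis of the complexification of $\cH$, and $J$ multiplies the $k$-th one by $\tau/(2\pi\mathrm{i}k)$.
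\end{proof}

\subsection{Matrix S-lemma}
We use the following implication from \cite[Corollary~4.13]{Waarde2023}. The matrices are partitioned so that their $(1,1)$-blocks have size $n\times n$.

\begin{lemma}\label{lem:S}
Let $\cM,\cN\in\mathbb{S}^{2n+m}$ satisfy $\cM_{22}\preceq0$, $\cN_{22}\preceq0$, $\Ker\cN_{22}\subseteq\Ker\cN_{12}$, and
\begin{equation}\label{eq:schur}
\cN_{11}-\cN_{12}\cN_{22}^+\cN_{12}^\top\succeq0.
\end{equation}
Suppose that $[I\ A\ B]\cM[I\ A\ B]^\top\succ0$ for every solution $(A,B)$ of
\begin{equation}\label{eq:QMI}
[I\ A\ B]\,\cN\,[I\ A\ B]^\top\succeq0.
\end{equation}
Then $\cM-\alpha\cN\succeq\diag(\beta I_n,0)$ for some $\alpha\geq0$ and $\beta>0$.
\end{lemma}

Given the other two conditions on $\cN$, completing the square shows that \eqref{eq:schur} holds as soon as \eqref{eq:QMI} has a solution.

\section{Tests based on linear measurements}\label{sec:tests}
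From now on, $c>0$ and $\Omega>0$ are known constants, and the data are generated as follows.

\begin{assumption}\label{ass:true}
The data satisfy $x'=A_sx+B_su+w_s$ a.e.\ on $[0,\tau]$, where the unknown system $(A_s,B_s)$ and the unknown noise $w_s$ satisfy $\|A_s\|\leq\Omega$ and $w_s\in\Delta_{\tau,c}$.
\end{assumption}

We write $W_s$ for the synthesis operator of $w_s$.

\begin{definition}
A \emph{test with $N$ measurements} is a deterministic rule that receives the input $u$, selects linear functionals $\lambda_1,\dots,\lambda_N\colon\Hso[0,\tau]\to\R$, and observes $\lambda_1x,\dots,\lambda_Nx\in\R^n$. It then either returns a gain $K\in\R^{m\times n}$ or rejects. The functional $\lambda_k$ may depend on $u$ and on $\lambda_1x,\dots,\lambda_{k-1}x$. The test is \emph{nonadaptive} if the functionals depend on $u$ only.
\end{definition}

Neither continuity of the functionals nor computability of the rule is required. A modulating function $\phi$ accounts for two measurements, $\int\phi x$ and $\int\phi'x$.

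\begin{definition}
Let $\gamma\geq1$ and $0<\rho\leq1$. A test has \emph{loss $\gamma$ at the noise fraction $\rho$} if the following statements hold for all data, systems, and noise signals that satisfy Assumption~\ref{ass:true}:
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item If the test returns $K$, then $A_s+B_sK$ is Hurwitz.
\item If $\|W_s\|^2\leq\rho c$ and the data are $\gamma c$-informative, then the test returns a gain.
\end{enumerate}
For $\rho=1$, we say that the test has \emph{loss $\gamma$}.
\end{definition}

Loss $\gamma$ implies every larger loss. The parameter $\rho$ serves to describe records in which the actual noise is well below its bound. The LMI of \cite[Theorem~5.3]{Wakaiki2025} satisfies (T1) and (T2) with $\gamma=\rho=1$, but its coefficients include quadratic functionals of $x$. Our main result states what linear functionals can achieve.

\begin{theorem}\label{thm:main}
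Let $n\geq2$ and $m\geq1$. Then the following statements hold:
\begin{enumerate}[label=\textup{\alph*)}]
\item No test with finitely many measurements has loss $2$.
\item For $0<\varepsilon\leq1$, the smallest number $N_\varepsilon$ of measurements of a nonadaptive test with loss $2+\varepsilon$ satisfies
\[
\max\Big\{\frac{mn}{3},\ \frac{\Omega\tau}{\pi\varepsilon}-1\Big\}
\leq N_\varepsilon\leq
2(m+1)(n+1)+1+\frac{19\,\Omega\tau}{\pi\varepsilon}.
\]
In particular, $N_\varepsilon=\Theta(mn+\Omega\tau/\varepsilon)$ with absolute constants.
\end{enumerate}
\end{theorem}

The theorem is deduced from Theorems~\ref{thm:upper} and \ref{thm:lower} at the end of Section~\ref{sec:proofs}. Dividing $x$, $u$, and $w_s$ by $\sqrt c$, we may take $c=1$ in all proofs. The origin of the number $2$ is already visible in the scalar case.

\begin{example}
Let $n=m=c=1$, let $u\neq0$ be arbitrary, and put $B_s\coloneqq1/\|Ju\|$ and $f\coloneqq B_sJu$. The data $(f,u)$ can be generated by the system $(0,0)$ with the admissible noise $f'$. A test satisfying (T1) must therefore reject them. Choose a trigonometric polynomial $g\in\cH$ of norm one that is orthogonal to $f$ and $Jf$ and is annihilated by the functionals used in this run. The test then also rejects $x\coloneqq f+g$, which is generated by $(0,B_s)$ with the admissible noise $g'$. For these data, $f$, $g$, and $Jx$ are mutually orthogonal, so
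\[
\|r_{A,B}\|^2=(1-B/B_s)^2+1+A^2\|Jx\|^2.
\]
If this is at most $\gamma<2$, then $A$ is bounded and $B$ is bounded below by a positive constant. A large negative gain stabilizes all such systems. Hence the rejected data are $\gamma$-informative for every $\gamma\in[1,2)$. The full trajectory reveals that the noise budget has been spent on $g$, and the measurements do not.
\end{example}

\section{An LMI test with loss close to two}\label{sec:upper}
Choose an integer $M\geq0$ such that
\begin{equation}\label{eq:theta}
\theta\coloneqq\frac{\Omega\tau}{2\pi(M+1)}\leq\frac18.
\end{equation}
Let $u_1,\dots,u_m$ be the components of the input, and put $u_0\equiv1$. We denote by $\Pi$ the orthogonal projection of $\cH$ onto
\[
\cV\coloneqq\cT_M+\Span\{J^ku_i:0\leq i\leq m,\ 1\leq k\leq2n+1\}.
\]
Let $G\in\mathbb{S}^{2n+m}$ be the Gram matrix of the components of $(\Pi x^\circ,-\Pi Jx,-\Pi Ju)$. For $\psi\in\cV$ and a component $x_l$ of $x$, Lemma~\ref{lem:J}.b) gives
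\[
\langle x_l^\circ,\psi\rangle=\langle x_l,\psi\rangle,\qquad
\langle Jx_l,\psi\rangle=-\langle x_l,J\psi\rangle+\bar x_l\langle Ju_0,\psi\rangle.
\]
Thus $G$ is determined by $u$ and by the inner products of $x$ with the constant $1$, a basis of $\cT_M$, and the functions $J^ku_i$ for $0\leq i\leq m$ and $1\leq k\leq2n+2$. These are
\begin{equation}\label{eq:count}
N=2M+2(m+1)(n+1)+1
\end{equation}
nonadaptive measurements. Define
\begin{equation}\label{eq:N}
\cN\coloneqq\diag\big((1+\theta)cI_n,\ -\theta c\,\Omega^{-2}I_n,\ 0_{m\times m}\big)-G.
\end{equation}
The test searches for $P\succ0$, $L\in\R^{m\times n}$, and $\alpha\geq0$ such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}-I_n&-P&-L^\top\\-P&0&0\\-L&0&0\end{bmatrix}-\alpha\cN\succeq0.
\end{equation}
It returns $K=LP^{-1}$ if a solution exists and rejects otherwise.

\begin{theorem}\label{thm:upper}
Let $n,m\geq1$, and suppose that \eqref{eq:theta} holds. For every $\rho\in(0,1]$, the test \eqref{eq:LMI} has loss $1+\rho+19\theta$ at the noise fraction $\rho$.
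\end{theorem}

The proof rests on an approximation property of $\cV$. The first error term below is relative to $y$ itself, however much cancellation occurs in forming $y$. This is why the amplitudes of the signals do not enter \eqref{eq:count}.

\begin{lemma}\label{lem:approx}
Suppose that Assumption~\ref{ass:true} and \eqref{eq:theta} hold. For all $\xi\in\R^n$ and $\eta\in\R^m$, the function $y\coloneqq\xi^\top Jx+\eta^\top Ju$ satisfies
\[
\|y-\Pi y\|\leq\theta\|y\|+\frac{\theta(1+\theta)}{1-\theta}\,\frac{|\xi|}{\Omega}\,\|W_s\|.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the orthogonal projection of $\cH$ onto $\cH_M$. It commutes with $J$ on $\cH$, and $J$ has norm at most $\theta/\Omega$ on $\cH_M$. Put
\[
z\coloneqq QJx,\qquad\zeta\coloneqq QJw_s,\qquad\nu_i\coloneqq QJu_i,\qquad\nu\coloneqq(\nu_1,\dots,\nu_m)^\top,
\]
and let $\mathcal K_d\coloneqq\Span\{J^k\nu_i:0\leq i\leq m,\ 0\leq k\leq d\}$. Since $J^k\nu_i-J^{k+1}u_i\in\cT_M$, we have $\mathcal K_{2n}\subseteq\cV$.

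First, we separate the contribution of the noise. The identities $Jx=Jx^\circ+\bar xJu_0$ and $x^\circ=A_sJx+B_sJu+Jw_s$ yield
\[
(I-A_sJ)z=B_sJ\nu+\bar x\nu_0+J\zeta.
\]
The operator $A_sJ$ has norm at most $\theta$ on $\cH_M^n$. Hence $Qy=y_0+y_1$, where
\[
y_0\coloneqq\eta^\top\nu+\xi^\top(I-A_sJ)^{-1}(B_sJ\nu+\bar x\nu_0),\qquad
y_1\coloneqq\sum_{k=0}^\infty J^{k+1}(\xi^\top A_s^k\zeta).
\]
By Lemma~\ref{lem:J}.a), $\|\xi^\top A_s^k\zeta\|\leq\Omega^k|\xi|\,\|W_s\|$, and therefore
\begin{equation}\label{eq:y1}
\|y_1\|\leq\frac{\theta}{1-\theta}\,\frac{|\xi|}{\Omega}\,\|W_s\|.
\end{equation}

Next, we approximate $y_0$. Let $p(s)\coloneqq\det(I_n-sA_s)$. The matrix $p(s)(I_n-sA_s)^{-1}$ is a polynomial of degree at most $n-1$, so $p(J)y_0\in\mathcal K_n$. The eigenvalues of $A_s$ have modulus at most $\Omega$. Hence the coefficients of $1/p(s)=\sum_{k\geq0}a_ks^k$ satisfy
\[
|a_k|\leq\binom{n+k-1}{k}\Omega^k\leq2^{n-1}(2\Omega)^k.
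\]
Put $\tilde p(s)\coloneqq\sum_{k=0}^na_ks^k$. Then $\tilde p(J)p(J)y_0\in\mathcal K_{2n}\subseteq\cV$. On $\cH_M$, we have
\begin{align*}
\|I-\tilde p(J)p(J)\|&=\Big\|p(J)\sum_{k>n}a_kJ^k\Big\|
\leq(1+\theta)^n\,\frac{2^{n-1}(2\theta)^{n+1}}{1-2\theta}\\
&=\frac{(4\theta(1+\theta))^n}{1-2\theta}\,\theta\leq\theta,
\end{align*}
because $4\theta(1+\theta)\leq9/16$ and $1-2\theta\geq3/4$. Since $y-Qy\in\cV$, it follows that
\[
\|y-\Pi y\|\leq\theta\|y_0\|+\|y_1\|\leq\theta\|y\|+(1+\theta)\|y_1\|.
\]
Inserting \eqref{eq:y1} completes the proof.
\end{proof}

Let $\cE$ be the solution set of \eqref{eq:QMI} for the matrix \eqref{eq:N}. Explicitly, $(A,B)\in\cE$ means that
\begin{equation}\label{eq:E}
\|\Pi(v^\top r_{A,B})\|^2+\theta c\,\frac{|A^\top v|^2}{\Omega^2}\leq(1+\theta)c\,|v|^2\quad\text{for all }v\in\R^n.
\end{equation}
The second term merges the prior bound on $A_s$ with the measurements into a single quadratic matrix inequality.

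\begin{lemma}\label{lem:inclusion}
Suppose that Assumption~\ref{ass:true} and \eqref{eq:theta} hold. Then
\[
(A_s,B_s)\in\cE\subseteq\Sigma_{\D,c'},\qquad\text{where }c'\coloneqq(1+19\theta)c+\|W_s\|^2.
\]
\end{lemma}
\begin{proof}
Let $c=1$. The true system satisfies \eqref{eq:E}, because $r_{A_s,B_s}=Jw_s$ and $\|A_s\|\leq\Omega$.

Let $(A,B)\in\cE$ and $|v|=1$. Put $a\coloneqq\|\Pi(v^\top r_{A,B})\|$ and $\ell\coloneqq|A^\top v|/\Omega$, so that $a^2\leq1+\theta-\theta\ell^2$. We have $v^\top r_{A,B}=v^\top Jw_s+y$, where $y$ is as in Lemma~\ref{lem:approx} with
\[
\xi=(A_s-A)^\top v,\qquad\eta=(B_s-B)^\top v.
\]
Here $|\xi|\leq\Omega(1+\ell)$ and $\|\Pi y\|\leq a+1\leq2.1$. For $d\coloneqq\|y-\Pi y\|$, Lemma~\ref{lem:approx} gives $d\leq\theta(2.1+d)+\frac97\theta(1+\ell)$. Since $\theta\leq1/8$, this implies
\[
d\leq\theta\Big(2.4+\frac{72}{49}(1+\ell)\Big)\leq\theta\Big(4+\frac32\ell\Big).
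\]
Splitting $v^\top r_{A,B}$ along $\cV$ and its orthogonal complement, we obtain
\begin{align*}
\|v^\top r_{A,B}\|^2&\leq a^2+(\|W_s\|+d)^2\leq a^2+\|W_s\|^2+2d+d^2\\
&\leq1+\|W_s\|^2+\theta\Big(1-\ell^2+8+3\ell+\frac18\Big(4+\frac32\ell\Big)^2\Big)\\
&=1+\|W_s\|^2+\theta\Big(11+\frac92\ell-\frac{23}{32}\ell^2\Big).
\end{align*}
The last bracket is at most $11+162/23<19$. The inclusion follows from Lemma~\ref{lem:J}.a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
First, suppose that \eqref{eq:LMI} holds, and let $K=LP^{-1}$. Multiply \eqref{eq:LMI} by $[I\ A_s\ B_s]$ on the left and by its transpose on the right. Since $(A_s,B_s)\in\cE$, we get
\[
(A_s+B_sK)P+P(A_s+B_sK)^\top\preceq-I_n.
\]
This proves (T1).

Next, suppose that $\|W_s\|^2\leq\rho c$ and that the data are $(1+\rho+19\theta)c$-informative, with matrices $P$ and $K$. By Lemma~\ref{lem:inclusion}, the Lyapunov inequality holds on $\cE$. In other words, $[I\ A\ B]\cM[I\ A\ B]^\top\succ0$ on $\cE$, where
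\[
\cM\coloneqq\begin{bmatrix}0&-P&-PK^\top\\-P&0&0\\-KP&0&0\end{bmatrix}.
\]
We have $\cM_{22}=0$ and $\cN_{22}\preceq-G_{22}\preceq0$. Since $G\succeq0$,
\[
\Ker\cN_{22}\subseteq\Ker G_{22}\subseteq\Ker G_{12}=\Ker\cN_{12}.
\]
Condition \eqref{eq:schur} holds because $\cE$ is nonempty. Lemma~\ref{lem:S} provides $\alpha\geq0$ and $\beta>0$, and the triple $(P/\beta,KP/\beta,\alpha/\beta)$ solves \eqref{eq:LMI}. This proves (T2).
\end{proof}

\begin{remark}
Lemma~\ref{lem:inclusion} does not refer to stabilization. Any specification that one controller meets on $\Sigma_{\D,(2+19\theta)c}$ is also met on the set $\cE$, which is known from the measurements. Moreover, if $w_s=0$, then Lemma~\ref{lem:approx} shows that $\Pi r_{A,B}=0$ implies $r_{A,B}=0$. Hence, when $\|A_s\|\leq\Omega$, the measurements lose nothing in the noise-free problems of \cite[Sections~3 and 4]{Wakaiki2025}.
\end{remark}

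\section{Lower bounds for arbitrary linear measurements}\label{sec:lower}
This section shows that the limiting loss $1+\rho$ and the order of the count \eqref{eq:count} cannot be improved. We construct a family of informative data, use it to prove the lower bounds, and finally show that the functionals must depend on the input.

\begin{theorem}\label{thm:lower}
Let $n\geq2$, $m\geq1$, and $0<\rho\leq1$. Suppose that a test with $N$ measurements has loss $\gamma$ at the noise fraction $\rho$. Then the following statements hold:
\begin{enumerate}[label=\textup{\alph*)}]
\item $\displaystyle\gamma\geq1+\rho\Big(1+\frac{\Omega\tau}{2\pi(N+1)}\Big)^2$.
\item If the test is nonadaptive, then $\gamma N\geq mn$.
\item If the test is nonadaptive, then $\gamma N\geq\lfloor\Omega\tau/(4\pi)\rfloor$.
\end{enumerate}
\end{theorem}

Letting $\Omega\to\infty$ in a) shows that no finite loss is possible if $A_s$ is unrestricted. Statements b) and c) do not involve $\rho$. For any fixed loss, a nonadaptive test therefore needs on the order of $mn+\Omega\tau$ measurements, even if it only has to succeed on nearly noise-free records.

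Each proof exhibits informative data that share their measurements with data from a system in which one row of $[A\ B]$ is zero. No gain stabilizes such a system.

\subsection{A family of informative data}
For $f\in\Ls([0,\tau];\R^j)$ and $P\in\mathbb{S}^j$, define
\[
q_{f,P}(v,\xi)\coloneqq\|v^\top f^\circ-\xi^\top Jf\|^2-2v^\top P\xi,\qquad v,\xi\in\R^j.
\]
The following criterion is an instance of the usual elimination of the gain from an LMI \cite{Gahinet1994}.

\begin{lemma}\label{lem:criterion}
Suppose that the $n+m$ components of $(Jx,Ju)$ are linearly independent. If there are $P\succ0$ and $\gamma'>\gamma$ such that $q_{x,P}(v,\xi)\geq\gamma'|v|^2$ for all $v,\xi\in\R^n$, then $(x,u)$ is $\gamma$-informative.
\end{lemma}
\begin{proof}
For $L\in\R^{m\times n}$, let $H=[H_{kl}]_{k,l=1}^3$ be the symmetric block matrix of the form
\[
(v,\xi,\eta)\mapsto\|v^\top x^\circ-\xi^\top Jx-\eta^\top Ju\|^2-\gamma|v|^2-2v^\top P\xi-2v^\top L^\top\eta.
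\]
By hypothesis, the restrictions of this form to $v=0$ and to $\eta=0$ are positive definite. The matrix $L$ affects only $H_{13}=H_{31}^\top$, and we can choose it so that $H_{13}=H_{12}H_{22}^{-1}H_{23}$. The Schur complement of $H_{22}$ in $H$ is then block diagonal with positive definite blocks. Hence $H\succ0$.

Let $(A,B)\in\Sigma_{\D,\gamma}$ and $v\neq0$. Evaluating the form at $(v,A^\top v,B^\top v)$ and using Lemma~\ref{lem:J}.a), we obtain $v^\top(AP+BL)v<0$. This is the Lyapunov inequality for $K=LP^{-1}$.
\end{proof}

We now construct an input whose iterated integrals are almost orthogonal. Let $b$ be an integer with $b^2>m$. Throughout, $o(1)$ refers to $b\to\infty$ and is uniform in the vectors $v$ and $\xi$. The frequencies
\[
\omega_{i,l}\coloneqq\frac{2\pi}{\tau}\,i\,b^{2(n+1-l)},\qquad1\leq i\leq m,\quad0\leq l\leq n,
\]
are distinct. For $1\leq i\leq m$ and $0\leq k\leq n$, define
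\[
f_{i,k}(t)\coloneqq\sqrt{\frac2\tau}\sum_{l=0}^nb^{-(l-k)^2}\cos\Big(\omega_{i,l}t-\frac{k\pi}{2}\Big).
\]
These functions lie in $\cH_{b^2-1}$. Their Gram matrix tends to the identity, because the terms with $l=k$ are orthonormal and the others have norm at most $1/b$. From $2l-(l-k+1)^2=2k-1-(l-k)^2$, we obtain
\begin{equation}\label{eq:shift}
Jf_{i,k-1}=h_{i,k}f_{i,k},\qquad h_{i,k}\coloneqq\frac{b^{2k-1}}{\omega_{i,0}}\leq\frac{\tau}{2\pi b^3},\qquad1\leq k\leq n.
\end{equation}
The input is
\begin{equation}\label{eq:input}
u_i\coloneqq f_{i,0}',\qquad\text{so that }Ju_i=f_{i,0},\qquad1\leq i\leq m.
\end{equation}

Let $1\leq i\leq m$, $1\leq j\leq n$, and $\kappa,s>0$. Write $h_k\coloneqq h_{i,k}$, and define $s_1,\dots,s_j$ by $s_j=s$ and $s_{k+1}=\kappa h_ks_k$. The \emph{chain with parameters $(i,j,\kappa,s)$} is the $\R^j$-valued function $\chi$ with components $\chi_k\coloneqq s_kf_{i,k-1}$. By \eqref{eq:shift}, $J\chi_k=s_kh_kf_{i,k}$ and
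\begin{equation}\label{eq:chain}
\chi_1'=s_1u_i,\qquad\chi_{k+1}'=\kappa\chi_k\quad(1\leq k<j).
\end{equation}
The state matrix of \eqref{eq:chain} has norm at most $\kappa$, and its last column is zero. For fixed $\kappa$ and $k<j$, we have $s_k/s\to\infty$ as $b\to\infty$.

The next lemma uses a tridiagonal Lyapunov matrix with separated scales, a device familiar from hypocoercivity \cite{Villani2009}.

\begin{lemma}\label{lem:chain}
For a chain $\chi$, put $S(v,\xi)\coloneqq\sum_{k=1}^js_k^2(v_k^2+h_k^2\xi_k^2)$. There is $P_\chi\succ0$ such that
\[
q_{\chi,P_\chi}(v,\xi)\geq(1-o(1))S(v,\xi),\qquad
\|v^\top\chi-\xi^\top J\chi\|^2\leq(2+o(1))S(v,\xi),
\]
uniformly in the parameters of the chain.
\end{lemma}
\begin{proof}
Put $\hat v_k\coloneqq s_kv_k$ and $\hat\xi_k\coloneqq s_kh_k\xi_k$, so that $S=|\hat v|^2+|\hat\xi|^2$. Since $v^\top\chi-\xi^\top J\chi=\sum_k(\hat v_kf_{i,k-1}-\hat\xi_kf_{i,k})$, we have
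\begin{equation}\label{eq:expand}
\|v^\top\chi-\xi^\top J\chi\|^2=(1+o(1))S-2\sum_{k<j}\hat v_{k+1}\hat\xi_k.
\end{equation}
This gives the second estimate. Let $P_\chi$ be the symmetric tridiagonal matrix with entries
\[
p_{kk}\coloneqq\frac3b\,s_k^2h_k,\qquad p_{k,k+1}\coloneqq-s_ks_{k+1}h_k.
\]
Since $h_{k+1}=b^2h_k$, we have $p_{k,k+1}/\sqrt{p_{kk}p_{k+1,k+1}}=-1/3$. After scaling to unit diagonal, $P_\chi$ is thus strictly diagonally dominant, and so $P_\chi\succ0$. Moreover,
\[
v^\top P_\chi\xi=-\sum_{k<j}\hat v_{k+1}\hat\xi_k+\frac3b\sum_{k\leq j}\hat v_k\hat\xi_k-\frac1{b^2}\sum_{k<j}\hat v_k\hat\xi_{k+1}.
\]
In $q_{\chi,P_\chi}$, the first sum cancels the cross term of \eqref{eq:expand}, and the other two contribute $o(1)S$.
\end{proof}

Adding a low-frequency signal to the last two states of a chain raises the intensity at which the data are informative.

\begin{lemma}\label{lem:perturb}
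Let $n\geq2$, $M\geq1$, and $\kappa,\sigma>0$. Let $\mathcal C$ be a compact subset of $(\cT_M\setminus\{0\})\times(0,\infty)$ such that
\[
\gamma<\sigma^2+\beta^2\|Jg\|^2\quad\text{for all }(g,\beta)\in\mathcal C.
\]
Let $\chi$ be the chain with parameters $(1,n,\kappa,\sigma/\|f_{1,n-1}\|)$, so that $\|\chi_n\|=\sigma$, and let $u$ be the input \eqref{eq:input}. If $b$ is sufficiently large, then for every $(g,\beta)\in\mathcal C$ the data $(\chi+y,u)$ with
\begin{equation}\label{eq:y}
y\coloneqq g\,e_{n-1}+\beta(Jg)\,e_n
\end{equation}
are $\gamma$-informative.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that $\gamma+4\delta^2\leq\sigma^2+\beta^2\|Jg\|^2$ on $\mathcal C$. Put $a\coloneqq\beta\|Jg\|^2$ and $\mu\coloneqq\beta\|J^2g\|>0$. Let $P_y\succeq0$ be zero except for its lower right $2\times2$ block
\[
\begin{bmatrix}a^2/(\delta\mu)&-a\\-a&\delta\mu\end{bmatrix}.
\]
By skew-adjointness, $Jg$ is orthogonal to $g$ and $J^2g$, and $\langle g,J^2g\rangle=-\|Jg\|^2$. Expanding, we find
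\begin{align*}
q_{y,P_y}(v,\xi)={}&\|g\|^2v_{n-1}^2+\beta^2\|Jg\|^2v_n^2
+\Big(\|Jg\|^2\xi_{n-1}^2-\frac{2a^2}{\delta\mu}v_{n-1}\xi_{n-1}\Big)\\
&+\big(\mu^2\xi_n^2+2\xi_n(2av_{n-1}-\delta\mu v_n)\big).
\end{align*}
The first bracket is at least $-a^4v_{n-1}^2/(\delta\mu\|Jg\|)^2$. The second is at least
\[
-(2av_{n-1}/\mu-\delta v_n)^2\geq-8a^2v_{n-1}^2/\mu^2-2\delta^2v_n^2.
\]
By compactness, there is a constant $C$, independent of $b$ and of $(g,\beta)\in\mathcal C$, such that
\[
q_{y,P_y}(v,\xi)\geq(\beta^2\|Jg\|^2-2\delta^2)v_n^2-Cv_{n-1}^2.
\]

Let $b^2>M$. The components of $\chi$ and $J\chi$ lie in $\cH_M$, and those of $y$ and $Jy$ lie in $\cT_M$. Hence
\[
q_{\chi+y,P_\chi+P_y}=q_{\chi,P_\chi}+q_{y,P_y}.
\]
As $b\to\infty$, we have $s_n\to\sigma$ and $s_k\to\infty$ for $k<n$. By Lemma~\ref{lem:chain}, the right-hand side is therefore at least $(\gamma+\delta^2)|v|^2$ for large $b$, uniformly on $\mathcal C$.

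The projections onto $\cH_M$ of the components of $(J(\chi+y),Ju)$ are nonzero multiples of $f_{1,1},\dots,f_{1,n},f_{1,0},\dots,f_{m,0}$. These are linearly independent for large $b$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{Proofs of the lower bounds and of the main theorem}\label{sec:proofs}
We take $c=1$ and use the input \eqref{eq:input}. In each proof, $b$ and hence the input are fixed before the functionals are considered.

\begin{proof}[Proof of Theorem~\ref{thm:lower}.a)]
Suppose that the inequality fails. Take $M=N+1$, $\kappa=\Omega$, $\sigma=1$, and
\[
\mathcal C\coloneqq\big\{(g,\ \Omega+\sqrt\rho/\|Jg\|):g\in\cT_M,\ \|g\|^2=\rho\big\}.
\]
By Lemma~\ref{lem:J}.b), every $(g,\beta)\in\mathcal C$ satisfies
\[
\beta\|Jg\|=\sqrt\rho+\Omega\|Jg\|\geq\sqrt\rho\Big(1+\frac{\Omega\tau}{2\pi M}\Big).
\]
Thus Lemma~\ref{lem:perturb} applies, and we fix $b$ and $\chi$ as in that lemma. Let $(A,B)$ be the system \eqref{eq:chain}, and let $(\tilde A,\tilde B)$ be obtained by setting its last row to zero.

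The data $(\chi,u)$ are generated by $(\tilde A,\tilde B)$ with the noise $\chi_n'e_n$, whose synthesis operator has norm $\|\chi_n\|=1$. By (T1), the test rejects these data. Let $\lambda_1,\dots,\lambda_N$ be the functionals selected in this run. Since $\dim\cT_M>2N$, there is $(g,\beta)\in\mathcal C$ with
\[
\lambda_kg=\lambda_kJg=0,\qquad1\leq k\leq N.
\]
Define $y$ by \eqref{eq:y}. By induction on $k$, the test selects the same functionals and observes the same values on $(\chi+y,u)$ as on $(\chi,u)$. Hence it rejects $(\chi+y,u)$.

However, these data are $\gamma$-informative, and they are generated by $(A,B)$ with the noise $w=y'-Ay=g'e_{n-1}+(\beta-\Omega)g\,e_n$. We have
\[
Jw=g\,e_{n-1}+\sqrt\rho\,\frac{Jg}{\|Jg\|}\,e_n.
\]
The two nonzero components are orthogonal and have norm $\sqrt\rho$, so $\|W\|^2=\rho$. This contradicts (T2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}.b)]
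Suppose that $\gamma N<mn$, and choose $s>0$ with $\gamma<s^2$ and $s^2N<mn$.

First, we complete each chain to informative data with $n$ states. Let $1\leq i\leq m$ and $1\leq j\leq n$, and let $\chi$ be the chain with parameters $(i,j,\Omega,s)$. Put
\[
D\coloneqq\diag\Big(\Omega,\frac\Omega2,\dots,\frac{\Omega}{n-j}\Big),\qquad z(t)\coloneqq R\,e^{-Dt}(1,\dots,1)^\top,\qquad P_z\coloneqq s^2D^{-1},
\]
where these objects are absent if $j=n$. Then $z^\circ=-DJz$, and the components of $Jz$ are linearly independent. Choose $R>0$, independently of $b$, so large that $\frac12\|\zeta^\top Jz\|^2\geq s^2|D^{-1}\zeta|^2$ for all $\zeta\in\R^{n-j}$. For $v,\xi\in\R^{n-j}$ and $\zeta\coloneqq Dv+\xi$, we obtain
\begin{equation}\label{eq:pad}
\begin{split}
\tfrac12\|v^\top z^\circ-\xi^\top Jz\|^2-2v^\top P_z\xi
&=\tfrac12\|\zeta^\top Jz\|^2+2s^2|v|^2-2s^2v^\top D^{-1}\zeta\\
&\geq s^2|v|^2.
\end{split}
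\end{equation}

The span $\mathcal Z$ of the components of $Jz$ is a finite-dimensional subspace of $\cH$ that does not depend on $b$. The projection onto $\cH_{b^2-1}$ therefore tends to zero in norm on $\mathcal Z$, and
\begin{equation}\label{eq:angle}
\|f+g\|^2\geq(1-o(1))(\|f\|^2+\|g\|^2)\quad\text{for all }f\in\cH_{b^2-1},\ g\in\mathcal Z.
\end{equation}
Let $x^{i,j}\coloneqq(\chi,z)$ and $P\coloneqq\diag(P_\chi,P_z)$. We apply \eqref{eq:angle} to the contributions of $\chi$ and $z$ to $q_{x^{i,j},P}$. The former is bounded by the two estimates of Lemma~\ref{lem:chain}, and the latter by \eqref{eq:pad}. Since $s_k\geq s$ for large $b$, this gives
\[
q_{x^{i,j},P}(v,\xi)\geq(1-o(1))s^2|v|^2\quad\text{for all }v,\xi\in\R^n.
\]
By \eqref{eq:angle}, the components of $(Jx^{i,j},Ju)$ are also linearly independent for large $b$. In view of Lemma~\ref{lem:criterion}, we can fix $b$ so large that all $mn$ data sets $(x^{i,j},u)$ are $\gamma$-informative and the Gram matrix $\Gamma$ of the functions $f_{i,k}$ satisfies $s^2N\|\Gamma\|\leq mn$. Each of these data sets is generated without noise by a system whose state matrix has norm at most $\Omega$.

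Next, we show that one of the chains ends in an almost invisible state. The input is common to all the data sets, and hence so are the functionals. Let $E$ be the span of the functions $f_{i,k}$, and let $E_0\subseteq E$ be the common kernel of the functionals on $E$. Let $\Pi_0$ be the orthogonal projection of $E$ onto the orthogonal complement of $E_0$ in $E$. Its rank is at most $N$, so
\[
\sum_{i=1}^m\sum_{j=1}^n\|\Pi_0f_{i,j-1}\|^2\leq N\|\Gamma\|.
\]
Choose $(i,j)$ with $s^2\|\Pi_0f_{i,j-1}\|^2\leq1$. Let $\tilde x$ be obtained from $x^{i,j}$ by replacing its $j$-th component $sf_{i,j-1}$ with $s\Pi_0f_{i,j-1}$. The measurements are unchanged.

The $j$-th state does not appear on the right-hand side of any state equation. Hence $(\tilde x,u)$ is generated by the same system with its $j$-th row set to zero, with the noise $\tilde x_j'e_j$. This noise is admissible, because $\|\tilde x_j\|\leq1$. Thus (T1) requires the test to reject $(\tilde x,u)$, while (T2) requires it to return a gain on $(x^{i,j},u)$. This is a contradiction.
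\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}.c)]
Put $\kappa\coloneqq\Omega/2$ and $M\coloneqq\lfloor\kappa\tau/(2\pi)\rfloor$. Suppose that $\gamma N<M$, and let $\sigma\coloneqq(1-\gamma N/M)^{1/2}$. For $1\leq k\leq M$, put
\[
\omega_k\coloneqq\frac{2\pi k}{\tau}\leq\kappa,\qquad
\varphi_k(t)\coloneqq\sqrt{\frac2\tau}\cos\omega_kt,\qquad
\psi_k(t)\coloneqq\sqrt{\frac2\tau}\sin\omega_kt.
\]
We apply Lemma~\ref{lem:perturb} to the $M$ pairs $(g,\beta)=(\sqrt\gamma\,\omega_k\varphi_k/\kappa,\ \kappa)$. They satisfy $\beta^2\|Jg\|^2=\gamma$, and the corresponding signals \eqref{eq:y} are
\[
y^k=\sqrt\gamma\Big(\frac{\omega_k}{\kappa}\varphi_ke_{n-1}+\psi_ke_n\Big).
\]
Let $(A,B)$ be the system \eqref{eq:chain}. The data $(\chi+y^k,u)$ are generated by $(A-\kappa^{-1}\omega_k^2e_{n-1}e_n^\top,B)$ with the noise $\kappa^{-1}\omega_k^2\chi_ne_{n-1}$. This state matrix has norm at most $2\kappa=\Omega$. The synthesis operator of the noise has norm at most $\kappa\|J\chi_n\|$, which is $o(1)$ by \eqref{eq:shift}. Fix $b$ so large that $b^2>M$, this norm is at most $\sqrt\rho$, and the conclusion of Lemma~\ref{lem:perturb} holds. By (T2), the test returns a gain on each of the $M$ data sets.

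Define $\Pi_0$ as in the preceding proof, with $E=\cT_M$. Its trace is at most $N$, so some $k$ satisfies $\|\Pi_0\varphi_k\|^2+\|\Pi_0\psi_k\|^2\leq N/M$. The state $\tilde x\coloneqq\chi+\Pi_0y^k$ has the same measurements as $\chi+y^k$.

Let $(\tilde A,\tilde B)$ be $(A,B)$ with the last row set to zero. The last two columns of $\tilde A$ vanish. Hence $(\tilde x,u)$ is generated by $(\tilde A,\tilde B)$ with a noise $\tilde w$ that satisfies $J\tilde w=\chi_ne_n+\Pi_0y^k$. Since $\chi_n$ is orthogonal to $\cT_M$, the squared norms of the components of $J\tilde w$ sum to at most $\sigma^2+\gamma N/M=1$. Thus $\tilde w$ is admissible, and (T1) is violated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:lower}.a) with $\rho=1$ gives $\gamma>2+\Omega\tau/(\pi(N+1))$. This proves a) and the bound $N_\varepsilon\geq\Omega\tau/(\pi\varepsilon)-1$. Theorem~\ref{thm:lower}.b) gives $N_\varepsilon\geq mn/3$.

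For the upper bound, take $M+1=\lceil19\,\Omega\tau/(2\pi\varepsilon)\rceil$. Then $\theta\leq\varepsilon/19$, and the bound follows from Theorem~\ref{thm:upper} and \eqref{eq:count}. Finally, $N_\varepsilon\geq1$ implies $2N_\varepsilon\geq N_\varepsilon+1\geq\Omega\tau/(\pi\varepsilon)$, so the two bounds agree up to an absolute constant.
\end{proof}

\subsection{Dependence on the input}
The functionals of Section~\ref{sec:upper} are built from the input. The last result shows that no fixed finite family of modulating functions or filters can replace them for all inputs.

\begin{proposition}
Let $n,m\geq1$ and $0<\rho\leq1$. If a test selects its functionals without reference to $u$, then it has no finite loss at the noise fraction $\rho$.
\end{proposition}
\begin{proof}
Let $\lambda_1,\dots,\lambda_N$ be the functionals selected when all observed values are zero. Take $n+1$ disjoint sets, each consisting of $nN+1$ positive integer multiples of $2\pi/\tau$. For each set, choose a nonzero trigonometric polynomial with frequencies in that set whose derivatives of orders $0,\dots,n-1$ are annihilated by all the functionals. Let $y$ be the sum of these polynomials. Put $x_k\coloneqq\Omega^{k-n}y^{(n-k)}$ and $u_1\coloneqq x_1'$, and let $u_2,\dots,u_m$ be sinusoids with distinct frequencies outside these sets.

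Then $x_{k+1}'=\Omega x_k$, so $(x,u)$ is a noise-free trajectory of a controllable system $(A_s,B_s)$ with $\|A_s\|\leq\Omega$. Since $y$ contains more than $n$ frequencies, the components of $(x,u)$ are linearly independent. For any fixed $\gamma$, the set $\Sigma_{(Rx,Ru),\gamma c}$ therefore shrinks to $\{(A_s,B_s)\}$ as $R\to\infty$. A strict Lyapunov inequality persists near $(A_s,B_s)$, so $(Rx,Ru)$ is $\gamma c$-informative for large $R$. These data have the same input and measurements as $(0,Ru)$, which is generated by the system $(0,0)$. Hence (T1) and (T2) cannot both hold.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined how closely the synthesis-operator test can be matched by deterministic tests that use finitely many linear measurements of the state, given the input and a bound $\Omega$ on the norm of the state matrix. For $n\geq2$, the infimum of the worst-case loss in noise intensity is $2$, and it is not attained. For $0<\varepsilon\leq1$, the loss $2+\varepsilon$ takes $\Theta(mn+\Omega\tau/\varepsilon)$ nonadaptive measurements, and one LMI achieves it. Adaptive selection cannot reduce the order of the term $\Omega\tau/\varepsilon$. We do not know whether it can reduce the term $mn$, and we have not considered randomized tests that may err with small probability.

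\end{document}
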